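# Time-Optimal Planning for a Tethered Pair Is Strongly NP-Hard When Speed Depends on Direction, Turning Takes Time, or Acceleration Is Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two point robots, joined by a cable of bounded length, move among polygonal obstacles. Teshnizi and Shell showed that a fastest motion can be obtained by finding distance optimal paths on the reduced visibility graph and timing them afterwards. Their robots are equally fast in all directions, turn instantly, and accelerate instantly. We prove that minimizing time is strongly NP-hard in each of three models that drop one of these assumptions. In the first, velocities lie in a fixed, efficiently computable convex body around the origin, other than a centered disc. In the second, the robots drive forward and stop to rotate at a fixed finite rate. In the third, acceleration has a fixed finite bound. Unless P = NP, there is no fully polynomial approximation scheme, even if it may lengthen the cable by a factor $1+\varepsilon$. For the first model we also show that coordination costs a worst-case factor of exactly $2\rho/(\rho+1)$, where $\rho$ is the ratio of the greatest to the least top speed, and that fastest motions may have to leave the visibility graph.

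## 1 Introduction

Robots are tied together for work on steep ground, and boats are tied together to tow a boom. In such settings, travel time is not proportional to distance. A rover is slower uphill than downhill, a boat is helped or hindered by the current, and both lose time at corners.

Teshnizi and Shell (2021) developed the theory of a tethered pair in the absence of these effects. They showed that if both robots follow taut paths at proportional speeds, then the length of cable in use is a convex function of time. It is therefore enough to check the cable at the start and at the goal. A planner may search the reduced visibility graph (RVG) without considering time, and its distance optimal output has a time optimal execution.

One might hope to accommodate more realistic robots by changing the edge costs in this search. We show that timing then becomes a source of intractability. Minimizing time is strongly NP-hard for two point robots if speed depends on direction, if forward-driving robots must stop to turn, or if acceleration is bounded (Theorem 1). The departure from the ideal robot is fixed in advance and may be arbitrarily small. The proof uses the cable as a memory: it records the choices of the leading robot, and the trailing robot replays them while the leader makes new ones.

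For direction-dependent speed, we then determine what survives of the reduction to paths. Timing taut paths costs at most a factor $2\rho/(\rho+1)$ over the slower robot's own travel time, and no smaller factor is possible even for unrestricted motions (Theorem 2). Teshnizi and Shell also considered whether one robot might leave the visibility edges to help the other, and proved this unnecessary in their model. It becomes necessary as soon as speed depends on direction (Theorem 3).

## 2 Related Work

Shortest paths for one robot tethered to a fixed base can be computed in polynomial time (Xavier 1999; Brass et al. 2015). Yang et al. (2022) proved a convexity theorem for that setting. For two prescribed paths, the least sufficient cable length over all cable classes is the homotopic Fréchet distance, which is also computable in polynomial time (Chambers et al. 2010). These results concern length. The closest work on time is the final theorem of Teshnizi and Shell (2021), and we know of no published hardness result for a tethered pair.

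Agarwal et al. (2026) proved that minimizing the makespan of two untethered square robots is NP-hard. Their reduction is from Partition, so it relies on large numbers. Suzuki and Okumura (2026) obtain hardness from proximity constraints in multi-agent pathfinding. Our instances have two robots, no collision constraint between them, and polynomially bounded numbers.

Planning problems with few degrees of freedom can often be approximated in time polynomial in $1/\varepsilon$. This is true of shortest paths in three dimensions (Papadimitriou 1985), although the exact problem is NP-hard (Canny and Reif 1987). It is also true of a point with bounded acceleration, if its safety margin is relaxed (Donald et al. 1993). Theorem 1 excludes such a scheme for a tethered pair, even if the cable bound is relaxed.

We borrow three ideas. Lemma 2 adapts the grid tiling encoding of Marx (2007). The last step of Lemma 5 is the critical path argument familiar from two-machine flow shops (Johnson 1954). The optimality of taut paths for convex distance functions, Lemma 6, goes back to Hershberger and Snoeyink (1994).

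## 3 Problem statement

The free space $W$ is a closed polygon with holes. The holes and the outer wall are the obstacles. An instance specifies $W$, initial positions $r_a,r_b$, destinations $d_a,d_b$, a length $\ell$, and a polygonal cable $c_0$ from $r_a$ to $r_b$ of length at most $\ell$. As in Teshnizi and Shell (2021), only the obstacles obstruct the robots and the cable.

**Definition 1 (Motion).** A *motion* of duration $T$ is a pair of continuous trajectories $\Upsilon_a,\Upsilon_b:[0,T]\to W$ from the initial positions to the destinations that admits a cable. That is, there is a continuous family of curves in $W$, each of length at most $\ell$, joining $\Upsilon_a(t)$ to $\Upsilon_b(t)$, whose first member is homotopic to $c_0$. The pair of paths traced by a motion is a *solution*.

**Definition 2 (Robot models).** Both robots obey the same one of the following rules.

- **(dir)** The trajectory is Lipschitz and its velocity lies in $K$ almost everywhere. Here $K$ is compact and convex, contains the origin in its interior, and is not a disc centered at the origin. Its gauge is $g(z)=\min\{t\ge0: z\in tK\}$.
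- **(turn)** The robot alternates finitely often between driving forward along its heading at speed at most $1$ and rotating on the spot at angular speed at most $\omega$.
- **(acc)** The speed is at most $1$, the velocity is $\alpha$-Lipschitz in time, and the robot starts and ends at rest.

We write $T^\star$ for the infimum of the durations of motions that obey the model.

The parameters $K,\omega,\alpha$ are fixed, and constants in $O(\cdot)$ may depend on them. For the hardness results, $\omega$ and $\alpha$ are positive rationals, and $g$ can be evaluated at each fixed rational point to error $1/j$ in time polynomial in $j$.

Let $X$ be the universal cover of $W$, with its shortest-path metric $d$. Its geodesics are the lifts of taut paths. Since $X$ is CAT(0), local geodesics are geodesics, and they are unique and continuous in their endpoints. Moreover, the distance between two constant-speed geodesics is a convex function of their common parameter (Bridson and Haefliger 1999, II.1.4, II.2.2, II.4.1). This last fact is the convexity lemma of Teshnizi and Shell. We fix a lift of $c_0$ and lift both trajectories starting from its ends.

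**Lemma 1.** *Two trajectories admit a cable if and only if their lifts are always within distance $\ell$.*

*Proof.* A continuous family of cables lifts to curves joining the lifted robots. Conversely, project the geodesics joining the lifted robots to $W$. ∎

## 4 The Cable as a Memory

We build an environment in which $a$ must follow $b$ along one route, nearly a full cable length behind. The route spells out a binary table in reading order, and the cable spans one row. The robots lose time when $a$ reads a $1$ while $b$ reads a $0$.

**Definition 3 (Table).** A *table* has rows $0,\dots,R$ and $m$ columns. Each row is partitioned into intervals called *blocks*. Each block has a list of between one and nine binary words of its length, and blocks in rows $0$ and $R$ have only one word. A *filling* chooses one word from each list. It is *monotone* if no column has a $1$ in some row and a $0$ in the next.

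**Lemma 2.** *From a graph on $n\ge2$ vertices one can construct, in polynomial time, a table that has a monotone filling if and only if the graph is 3-colorable. It has $R=2n$, $m=O(n^2)$, and at most $n^2$ blocks with more than one word.*

*Proof.* Create a *cell* $(p,q)$ for each $p,q\in\{1,\dots,n\}$. Its *values* are the pairs $(y,z)\in\{1,2,3\}^2$ such that $y=z$ if $p=q$, and $y\ne z$ if $pq$ is an edge. A *conflict* consists of a value $(y,z)$ of a cell $(p,q)$ together with either

- a value $(y',z')$ of the cell $(p,q+1)$ with $y'\ne y$, or
- a value $(y',z')$ of the cell $(p+1,q)$ with $z'\ne z$.

In a conflict-free assignment of values, $y$ depends only on $p$ and $z$ only on $q$. The diagonal cells make these two functions equal. Thus conflict-free assignments correspond to proper 3-colorings.

The *position* of a conflict is the mean of $p-q$ over its two cells. Create one column for each conflict, sorted by position. Give cell $(p,q)$ the block in row $p+q-1$ formed by the columns of positions $p-q\pm\frac12$. This is a nonempty interval containing every conflict that involves the cell. Cells in the same row have values of $p-q$ differing by at least two, so their blocks are disjoint. The block of a cell has one word for each value. Every remaining entry is a block with one word.

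To specify the words, consider the column of a conflict between a cell in row $j$ and a cell in row $j+1$. All words have $0$ in this column in rows up to $j$, and $1$ in later rows, with two exceptions. The word of the conflicting value in row $j$ has $1$, and the word of the conflicting value in row $j+1$ has $0$. The column fails to be monotone exactly when both values are chosen. ∎

We next draw the table as a plane graph $G$. The drawing uses a large integer $B$ and a rational orthonormal frame, to be chosen in Lemma 3.

A *flat* is an edge with displacement $(10,0)$. A *tooth* is a pair of edges with displacements $(4,3)$ and $(4,-3)$. Both are called *letters* and have length $10$. A *run* is a sequence of $B$ equal letters. A bit is drawn as a *slot* made of two runs:

```
bit 0:  ________/\/\/\/\        bit 1:  /\/\/\/\________
```

Either slot has length $20B$ and displacement $(18B,0)$. A word is drawn as a *lane*, the concatenation of its slots.

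A block is drawn as a *ladder*. Its lanes are stacked at vertical spacing $6$. Vertical edges, called *posts*, join the left ends of consecutive lanes, and likewise their right ends. The ladder's entry is its bottom left corner, and its exit is its top right corner.

```
        +---- lane ----+ exit
        +---- lane ----+
  entry +---- lane ----+
```

To obtain $G$, chain the ladders in reading order, identifying each exit with the next entry. A *route* is a simple path from the first entry to the last exit. It uses one lane of each ladder, so routes correspond to fillings. All routes contain the same total length $P$ of posts.

Let $\eta=1/B^2$ and $W=G+[-\eta,\eta]^2$. The *room* of a vertex is the part of $W$ within distance $5\eta$ of it. Edges of $G$ have length at least $5$, adjacent edges meet at angles above $53^\circ$, and disjoint edges are at least $3$ apart. Hence, for large $B$, removing the rooms leaves one corridor for each edge.

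The lifted rooms and corridors in $X$ are therefore arranged as the tree $\widetilde G$ that covers $G$. A path between two lifted rooms visits, in order, the rooms along the corresponding tree path. If that tree path has length $L$, then, since each edge loses at most $10\eta$,

$$\text{the path in } X \text{ has length at least }(1-2\eta)L. \tag{1}$$

The following lemma is the only part of the reduction that depends on the robot model.

**Lemma 3.** *For each model there are a rational frame and constants $\sigma>\varphi>0$ and $C$ such that the following holds for all large $B$. Assign the* nominal time *$\varphi$ to each flat and $\sigma$ to each tooth, spread uniformly over its length.*

*(a) A robot can traverse a run from rest to rest, moving forward along $G$, with its elapsed time always within $C$ of the nominal time of the part traversed. It can traverse a post from rest to rest in time at most $C$.*

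*(b) Take $x\le B$ consecutive letters of a lifted run. Any part of a lifted robot trajectory leading from the room at their beginning to the room at their end lasts at least their nominal time minus $C$.*

*Proof.* Let $\theta=\arctan(3/4)$. Since $\cos\theta=4/5$, it is an irrational multiple of $\pi$ (Niven 1956).

**(dir).** For a unit vector $w$, let $w_\pm$ be its rotations by $\pm\theta$. We claim that some $w$ satisfies
$$2g(w)<g(w_+)+g(w_-).$$
Otherwise, the set of minimizers of $g$ on the unit circle is closed under rotation by $\theta$, and hence dense. Then $g$ is constant on the circle, and $K$ is a centered disc.

By continuity we may take $w$ rational. Use it as the first axis, and put $\varphi=10g(w)$ and $\sigma=5g(w_+)+5g(w_-)$. Moving at top speed gives (a). For (b), convexity of $K$ implies that a displacement $z$ takes time at least $g(z)$. As $g$ is Lipschitz, each of the at most $2B$ passages between consecutive rooms saves only $O(\eta)$.

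**(turn).** Use the standard frame, with $\varphi=10$ and $\sigma=10+4\theta/\omega$. For (a), drive at top speed after an initial rotation, and rotate by $2\theta$ at each inner corner of a run of teeth.

For (b), the driving time is at least $10x-O(B\eta)$ by (1), which suffices for flats. For teeth, choose a visited point in each successive room. These points form an inscribed polygonal path with total turning at least $(2x-1)(2\theta-O(\eta))$. Inscribing a polygonal path cannot increase total turning (Milnor 1950). The robot therefore spends a further $4x\theta/\omega-O(1)$ rotating.

**(acc).** Let $\psi(L)$ be the least time needed to cover distance $L$ from rest to rest. It equals $L+1/\alpha$ if $L\ge1/\alpha$, and $2\sqrt{L/\alpha}$ otherwise. In both cases $\psi(L)>L$. Use the standard frame, with $\varphi=10$ and $\sigma=2\psi(5)$. For (a), traverse each maximal straight segment as fast as possible from rest to rest. For flats, (b) follows from (1).

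For teeth, we first show that the velocity $z$ is $O(\sqrt\eta)$ at any time $t$ when the robot is in the room of an inner corner $v$. Extend the trajectory by rest at both ends, and put $\delta=\sqrt\eta$. The acceleration bound gives
$$\Upsilon(t\pm\delta)=v\pm\delta z+O(\eta).$$
Both points lie in $W$ close to $v$, so they are within $O(\eta)$ of the union of the two edges at $v$. If $e$ is the unit bisector of those edges, every point $v+y$ on them satisfies $y\cdot e=\frac35|y|$. Choosing the sign for which $\pm z\cdot e\le0$ gives $\delta|z|=O(\eta)$, as claimed.

A passage between the rooms of consecutive inner corners can thus be extended, ignoring obstacles, to a rest-to-rest motion over distance $5-O(\eta)$. The extension takes time $O(\sqrt\eta)$. The passage therefore lasts at least $\psi(5)-O(\sqrt\eta)$. There are $2x-2$ such passages, and $B\sqrt\eta=1$, so (b) follows. ∎

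## 5 The Lower Bound

We now complete the instance. Robot $a$ starts at the beginning of row $0$, robot $b$ starts at its end, and $c_0$ lies along that row. The destinations $d_a$ and $d_b$ are the beginning and the end of row $R$. Put
$$M=Rm,\qquad \ell=20mB+P,\qquad T_0=MB(\varphi+\sigma),\qquad \gamma=\sigma-\varphi.$$
On any route, each robot crosses $M$ slots, with total nominal time $T_0$. Each ladder contributes at most $48$ to $P$, and row $0$ contributes nothing, so $P\le48M$. Take $B=C_1M$, where $C_1$ is a sufficiently large integer depending only on the model.

**Lemma 4.** *If the table has a monotone filling, there is a motion of duration at most $T_0+\gamma B/8$.*

*Proof.* Number the slots of the corresponding route $1,\dots,M+m$. The robots follow this route in phases $i=1,\dots,M$. In phase $i$, they first climb any posts leading to slots $i$ and $i+m$, respectively. They then cross these slots using Lemma 3(a), with $b$ starting $4C$ later than $a$. The phase ends when both have finished. After the last phase, $a$ climbs any remaining posts. The duration is $T_0+O(M)\le T_0+\gamma B/8$.

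Let $t_e(s)$ be the nominal time of the first $s$ units of length of a slot with bit $e$. Both functions are strictly increasing, and $t_0\le t_1$. Slots $i$ and $i+m$ lie in the same column, so their bits satisfy $e\le e'$.

Suppose that, at time $t$ after $a$ starts its slot, $a$ has covered $s$ units and $b$ has covered $s'>s$. Applying Lemma 3(a) to the two runs of each slot gives
$$t\le t_e(s)+2C<4C+t_{e'}(s')-2C\le t,$$
a contradiction. Thus $b$ is never further into its slot than $a$ is. The part of the route between the robots always has length at most $20mB+P$, and it serves as the cable. ∎

For the converse we allow extra cable. Let $k=\lfloor\gamma B/(4\sigma)\rfloor$, so that $0<k<B$.

**Lemma 5.** *If there is a motion of duration at most $T_0+\gamma B/2$ with a cable of length $\ell+k$, then the table has a monotone filling.*

*Proof.* For large $C_1$ we have $9k>P+60$, and hence
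$$(1-2\eta)(20mB+10k)>\ell+k.$$
By (1), this gives the following restriction.

> (∗) The lifted cable never meets the rooms at both ends of a tree path of length at least $20mB+10k$.

*The robots follow a common walk.* Let $\tilde r_a,\tilde r_b,\tilde d_a,\tilde d_b$ be the initial and final positions of the lifted robots. Rows $0$ and $R$ are pendant paths of $G$, with leaves $r_a$ and $d_b$.

The tree path from $\tilde d_a$ to $\tilde d_b$ projects to a non-backtracking closed walk at $d_a$, followed by row $R$. If the closed walk were nonempty, it would contain a cycle and hence a whole lane. The tree path would then have length at least $20mB+20B$, contrary to (∗). So it is a lift of row $R$.

Let $\Gamma$ be the tree path from $\tilde r_a$ to $\tilde d_b$. It begins with a lift of row $0$ and ends with a lift of row $R$, so it contains $\tilde r_b$ and $\tilde d_a$. Consequently, $a$ visits in order the rooms of $\Gamma$ up to $\tilde d_a$, and $b$ visits those from $\tilde r_b$ onward.

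*The walk is a route.* The projection of $\Gamma$ never backtracks, so it traverses lanes in full. It crosses each ladder forward once more often than backward, and it traverses rows $0$ and $R$ only once. If it crossed some ladder forward twice, $a$ would cross at least $M+1$ slots forward. By Lemma 3(b), this takes at least
$$(M+1)\bigl(B(\varphi+\sigma)-2C\bigr)>T_0+\gamma B/2.$$
Thus $\Gamma$ is a lift of a route, and it determines a filling.

*The filling is monotone.* Suppose that slot $i$ has bit $1$ and slot $i+m$ has bit $0$. Then slot $i$ begins with teeth and slot $i+m$ ends with teeth. Let $t$ be the first time at which $a$ reaches the room at the midpoint of slot $i$ on $\Gamma$. Lemma 3(b) gives
$$t\ge(i-1)B(\varphi+\sigma)+B\sigma-2MC.$$

Let $v$ be the vertex of $\Gamma$ lying $k$ teeth beyond the midpoint of slot $i+m$. Its tree distance from the midpoint of slot $i$ is at least $20mB+10k$. The room of $v$ separates $X$ into two parts. By (∗), at time $t$ robot $b$ is in the same part as $a$, while $\tilde d_b$ is in the other.

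Robot $b$ must therefore still reach that room and then cross $B-k$ teeth and $M-i$ slots. This takes at least
$$(B-k)\sigma+(M-i)B(\varphi+\sigma)-2MC.$$
Adding the two bounds, the duration is at least
$$T_0+\gamma B-k\sigma-4MC\ \ge\ T_0+\tfrac34\gamma B-4MC\ >\ T_0+\gamma B/2,$$
a contradiction. ∎

**Theorem 1 (Hardness).** *Fix any one of the three models, with parameters as in Section 3. Deciding whether $T^\star\le T$ is strongly NP-hard. More precisely, from a graph on $n$ vertices one can compute in polynomial time an instance with $O(n^2)$ obstacles, a deadline $T$, and a number $\varepsilon=\Omega(n^{-3})$ such that:*

1. *all numbers are rationals with polynomially bounded numerators and denominators;*
2. *if the graph is 3-colorable, some motion has duration at most $T$;*
3. *otherwise, every motion has duration greater than $(1+\varepsilon)T$, even with a cable of length $(1+\varepsilon)\ell$.*

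*Proof.* Apply the construction to the table of Lemma 2. Both $M$ and $B$ are $O(n^3)$. The free space has $O(MB)$ vertices and at most $8n^2$ holes. Its edges have a fixed finite set of rational directions, so its coordinates satisfy (1).

Compute an integer $T$ between $T_0+\gamma B/8$ and $T_0+\gamma B/4$. This needs $\varphi$ and $\sigma$ only to inverse polynomial precision. Since $T$ and $\ell$ are $O(MB)$, taking $\varepsilon=c/M$ for a small rational constant $c>0$ ensures that $\varepsilon T\le\gamma B/4$ and $\varepsilon\ell\le k$. Lemmas 4 and 5 now give (2) and (3). ∎

**Corollary 1.** *Fix one of these models. Let $N$ be the input size and $h$ the number of obstacles.*

1. *Unless P = NP, no algorithm polynomial in $N$ and $1/\varepsilon$ finds a motion of duration at most $(1+\varepsilon)T^\star$, even if it may use a cable of length $(1+\varepsilon)\ell$.*
2. *Under the Exponential Time Hypothesis, $T^\star\le T$ cannot be decided in time $2^{o(\sqrt h)}N^{O(1)}$.*

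*Proof.* The first algorithm would distinguish the two cases of Theorem 1. The second would decide 3-colorability in time $2^{o(n)}$, which the hypothesis excludes (Impagliazzo et al. 2001). ∎

## 6 From Paths to Trajectories, at a Price

This section concerns model (dir) and needs no computability assumption. Rescale time so that $g$ has range $[1,\rho]$ on the unit circle.

The *solo time* of a path $\tau$ is $g[\tau]=\int g(\tau'(s))\,ds$, the time an untethered robot needs to follow it. Let $S^\star$ be the infimum of $\max(g[\tau_a],g[\tau_b])$ over all solutions. This is the objective of Teshnizi and Shell with travel times as edge costs. For their ideal robots, $T^\star=S^\star$.

**Lemma 6.** *The taut path $\hat\tau$ homotopic to a rectifiable path $\tau$ satisfies $g[\hat\tau]\le g[\tau]$.*

*Proof.* For $\delta>0$, minimize solo time plus $\delta$ times Euclidean length over paths in $X$ with the lifted endpoints. A minimizer exists by the Arzelà–Ascoli theorem and lower semicontinuity. Whenever two of its points are joined by a straight segment in $X$, it follows that segment, since a shortcut reduces length without increasing solo time. It is therefore a local geodesic, and so it is the lift of $\hat\tau$. Let $\delta\to0$. ∎

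**Theorem 2 (Price of coordination).** *In model (dir), every feasible instance satisfies*
$$S^\star\le T^\star\le\frac{2\rho}{\rho+1}\,S^\star.$$
*The upper bound holds even for motions restricted to the RVG. For every $K$ the factor is best possible, even when $W$ is a simple polygon.*

*Proof.* The first inequality is immediate. For the second, take a solution, tighten both paths, and parameterize them over $[0,1]$ at constant Euclidean speed. The cable bound holds at both ends, so by convexity it holds at every common parameter $s$.

Put $p_a(s)=g(\hat\tau_a'(s))$ and $p_b(s)=g(\hat\tau_b'(s))$. Advancing $s$ as fast as both robots allow takes time $\int\max(p_a,p_b)$. If either path is constant, the bound follows at once. Otherwise, each of $p_a,p_b$ is positive and varies by a factor of at most $\rho$.

Let $E=\{s:p_a(s)\ge p_b(s)\}$ have measure $x$. The integral of $p_a$ is at most $\rho x\inf p_a$ on $E$, and at least $(1-x)\inf p_a$ on its complement. Hence
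$$\int_Ep_a\le F(x)\,g[\hat\tau_a],\qquad F(x)=\frac{\rho x}{\rho x+1-x}.$$
Likewise, the integral of $p_b$ on the complement is at most $F(1-x)\,g[\hat\tau_b]$. Since $F$ is concave,
$$F(x)+F(1-x)\le2F(\tfrac12)=\frac{2\rho}{\rho+1}.$$
Lemma 6 completes the upper bound.

For sharpness, take a unit vector $u$ with $g(u)=1$. Take a unit vector $v$, linearly independent of $u$, with $g(v)=\rho'>1$ arbitrarily close to $\rho$. Let $W$ be the chain with vertices
$$0,\quad v,\quad v+2u,\quad 2v+2u,$$
thickened by a small $\eta$. Put $r_a=0$, $r_b=d_a=v+u$, $d_b=2v+2u$, and $\ell=2$. Following the chain in step is a solution, so $S^\star\le1+\rho'$.

In any motion, $a$ needs time $\rho'-O(\eta)$ to reach the first bend. At that moment $b$ is at most $O(\eta)$ beyond the second bend, because the bends are $2$ apart. It therefore needs a further $\rho'-O(\eta)$. The constants here depend on $u$ and $v$. Letting $\eta\to0$ and then $\rho'\to\rho$ proves sharpness. ∎

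Even the best timing of the best RVG paths can be suboptimal.

**Theorem 3 (Leaving the RVG).** *For every $K$ in model (dir), there is an instance in a simple polygon for which the infimum of the durations of motions along RVG paths is strictly greater than $T^\star$.*

*Proof.* Fix $u,v,\rho'$ as above, and put $\lambda=(1+\rho')/2$, so that $1<\lambda<\rho'$. On the boundary of $K$, the function $y\mapsto y\cdot u$ takes the value $1$ and also negative values. Hence there is a $y$ with $g(y)=1$ and $y\cdot u=1/\lambda$.

For large $L$, take the square of side $2L$ centered at the origin that has $o=Lu$ as the midpoint of a side. Attach to it the chain $o,\ o+3u,\ o+3u+v$, thickened by $1/L$. Put
$$r_a=0,\qquad d_a=2\lambda y,\qquad r_b=o+2u,\qquad d_b=o+3u+v.$$

We need only consider motions of duration at most $\lambda+\rho'$, in which the position $p$ of $a$ stays bounded. If $b$ is $s$ units along the chain from $r_b$, the taut cable has length
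$$L+2+s-p\cdot u+O(1/L).$$
Choose $\ell=L+2+C_2/L$ with $C_2$ a sufficiently large constant. Then $s\le p\cdot u$ is sufficient for the cable bound, and $s\le p\cdot u+O(1/L)$ is necessary.

All RVG vertices other than $r_a$ and $d_a$ are too far away for $a$ to visit. On an RVG path, $a$ therefore stays on the segment $r_ad_a$, and $p\cdot u\le t/\lambda$ at time $t$. Robot $b$ cannot reach the bend at $s=1$ before time $\lambda-O(1/L)$. The duration is thus at least $\lambda+\rho'-O(1/L)$.

Now let $a$ move with velocity $u$ for a short time $\delta$, then with velocity $y$ for time $(1-\delta)\lambda$, and then at constant velocity to $d_a$ in time $\rho'$. The last displacement is $(1+\delta)\lambda y-\delta u$. Its gauge is $\lambda+O(\delta)$, which is at most $\rho'$ for small $\delta$, so this trajectory is allowed.

Let $b$ maintain $s=p\cdot u$. In the first two stages it moves in direction $u$ at speed at most $1$, and it arrives exactly at the bend. In the third it moves with velocity $v/\rho'$. This motion obeys the model and has duration
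$$\lambda+\rho'-\delta(\lambda-1).$$
Fix $\delta$ and take $L$ large. ∎

## 7 Why does timing make the problem difficult?

Teshnizi and Shell describe the contacts of the taut cable as a deque, with one robot acting at each end. In our construction, $b$ only needs to add contacts and $a$ only needs to remove them, so the deque acts as a queue. It stores a whole row of choices, although the robots' positions have just four coordinates.

For ideal robots, the stored bits have no effect on the schedule. All routes in $G$ have the same length, and robots moving at equal speeds keep a constant distance along any of them. Once teeth are slower than flats, the bits determine when $a$ releases cable and when $b$ needs it. Every route still gives each robot the same nominal time. The routes differ only in how the slow stretches of one robot line up with those of the other, and this is enough to encode graph coloring.

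## 8 Conclusion

Each of three departures from the ideal robot makes time optimal planning for a tethered pair strongly NP-hard. For direction-dependent speed, the reduction to paths survives as an approximation with the sharp factor $2\rho/(\rho+1)$, while exact optimization may require leaving the RVG.

Our hard instances use corridors of inverse polynomial width and have an inverse polynomial gap. They do not exclude a polynomial-time algorithm for each fixed accuracy, and they give no lower bound for ideal robots. Whether such an approximation scheme exists, and whether the problem remains hard in a simple polygon, are left open.
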